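# How Deep Is a Preconditioned Network? Effective Depth and Spectral Bias under Layerwise Covariance Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshida and Nitanda showed that preconditioning a ReLU neuron by the $p$-th power of the input covariance tilts it toward high- or low-variance directions. We study gradient flow when each of $L$ layers is preconditioned by the $p$-th power of the covariance of its own inputs. Two numbers govern the result: the effective depth $D=1+(1+p)+\dots+(1+p)^{L-1}$ and the spectral exponent $(1+p)^L$.

For bias-free ReLU networks of any width, with $p>-1$ and any positive damping that scales with the weights, we prove two-sided growth laws in which $D$ replaces $L$. They hold while the network leaves a small, suitably scaled initialization with zero readout, and after it has separated the data under the exponential loss. The initial plateau disappears exactly when $D<2$.

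For linear networks without damping, we obtain sample complexities in the limit of small initialization. A fully connected network with orthogonal hidden initialization, whitened inputs and optimal early stopping needs order $d^{\max(1,2/D)}$ noisy samples to learn a rank-one $d\times d$ teacher. A sufficiently deep diagonal network learns any one noiseless Gaussian feature from $O(\log d)$ samples, whatever the spectrum, if $-1/2\le p<0$. No other power $p\ge-1$ has this property.

## 1 Introduction

A preconditioner affects which solution training finds, as well as how quickly it is found (Amari et al., 2021; Wadia et al., 2021). Yoshida and Nitanda (2025) made this quantitative with a one-parameter family. If the first layer is preconditioned by $\Sigma^p$, where $\Sigma$ is the input covariance, a direction of variance $\lambda$ enters training with weight $\lambda^{1+p}$. They proved the resulting spectral bias for one neuron under the population loss. They left general architectures, finite samples and generalization guarantees open.

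Methods such as K-FAC (Martens and Grosse, 2015) and FOOF (Benzing, 2022) precondition every layer, using covariances of activations that are themselves being learned. This creates feedback: a feature that has grown in one layer changes the step size with which the next layer learns to read it. *What does the power $p$ do to feature learning when it acts at every layer?*

At $p=0$, depth produces plateaus and a preference for sparse or low-rank solutions (Saxe et al., 2014; Gissin et al., 2020; Woodworth et al., 2020). In linear networks, natural gradient removes the plateaus (Bernacchia et al., 2018), and fractional powers of the curvature act like a reduction of depth (Huh, 2020). For nonlinear networks, the analysis of gradient flow rests on conserved differences of layer norms (Du et al., 2018) and on a monotone normalized margin (Lyu and Li, 2020). Neither argument applies to a general matrix preconditioner that changes with the weights.

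A scalar chain $w_L\cdots w_1x$ with unit input variance suggests the answer. Along the preconditioned flow,
$$d(w_\ell^2)=(w_1^2\cdots w_{\ell-1}^2)^p\,d(w_1^2).$$
With $q=1+p>0$, the weight $w_\ell$ therefore grows like $w_1^{q^{\ell-1}}$. The output grows like $w_1^D$, where $D=1+q+\dots+q^{L-1}$. We show that this exponent survives in nonlinear networks, where the computation is unavailable, and that it determines sample complexity in linear ones.

**Our contributions are the following.**

- For damped ReLU networks made of parallel branches and started near zero, we prove that the label correlation $m$ of a branch with input variance $\lambda$ initially obeys $\dot m\asymp\lambda^{q^L/D}m^{2-2/D}$. Branches grow together if $D<2$, and sufficiently weak branches are shut out if $D\ge2$ (Sec. 2.1).
- For damped ReLU classifiers that have separated the data, we prove that the normalized margin stays positive, and we find the growth rate of every layer (Sec. 2.2). Both results use a Łojasiewicz-type barrier in place of a conservation law.
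- For diagonal linear networks we identify the interpolant selected by small initialization (Sec. 2.3) and its sample complexity on Gaussian data (Sec. 3.1). For fully connected linear networks on whitened inputs we determine the sample complexity of a noisy rank-one teacher (Sec. 3.2).

## 2 Theoretical Analysis

**Setup.** The inputs are the columns of $X\in\mathbb R^{d\times n}$ and the labels are $y\in\mathbb R^n$. A network of depth $L\ge2$ and arbitrary widths computes
$$H_0=X,\qquad H_\ell=\sigma(W_\ell H_{\ell-1})\quad(\ell<L),\qquad F=W_LH_{L-1}.$$
Here $\sigma$ is the ReLU, a leaky ReLU with slope in $(0,1)$, or the identity. Unmarked norms are Euclidean or Frobenius norms. Put
$$\Sigma_\ell=H_\ell H_\ell^\top/n,\qquad \pi_\ell=\operatorname{tr}(\Sigma_0)\,\|W_1\|^2\cdots\|W_\ell\|^2,$$
so that $\operatorname{tr}\Sigma_\ell\le\pi_\ell$. We study the flow
$$\dot W_\ell=-(\nabla_{W_\ell}\mathcal L)\,P_\ell,\qquad P_\ell=(\Sigma_{\ell-1}+\delta\,\pi_{\ell-1}I)^p. \tag{1}$$
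The damping scales with the weights, because a fixed damping would swamp the hidden covariances at small initialization.

A *trajectory* is an absolutely continuous curve satisfying (1) almost everywhere, with $\nabla\mathcal L=\sum_i(\partial\mathcal L/\partial F_i)g_i$ for some Clarke subgradients $g_i\in\partial F_i(W)$. Trajectories need not be unique, and our statements hold for all maximal ones.

Throughout, with the convention $q^0=1$,
$$q=1+p,\qquad D_\ell=\sum_{k=0}^{\ell-1}q^k,\qquad D=D_L,\qquad\text{so that}\qquad 1+pD_\ell=q^\ell. \tag{2}$$
We write $a\asymp b$ if $a/b$ lies between two positive constants.

### 2.1 Leaving a Small Initialization

To compare features of different variance, let $F=F^1+\dots+F^B$ be a sum of depth-$L$ networks, called *branches*. Each has its own weights and preconditioners. Branch $b$ receives the inputs $\sqrt{\lambda_b}X^b$, where $\lambda_1\ge\dots\ge\lambda_B>0$. The case $B=1$ is an ordinary fully connected network.

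Fix matrices $V^b_\ell$ and initialize at
$$W^b_\ell(0)=(\varepsilon\lambda_b^{p/2})^{q^{\ell-1}}V^b_\ell,\qquad V_L^b=0. \tag{3}$$
This scaling arises if the rows of each hidden layer are drawn in turn from $\mathcal N(0,\varepsilon^2P_\ell)$. It is the $P$-isotropic initialization of Yoshida and Nitanda, applied at every hidden layer.

**Theorem 2.1.** *Let $p>-1$, $\delta>0$ and $\mathcal L=\|F-y\|^2/(2n)$. Assume that $H_{L-1}y\ne0$ in each branch when it is evaluated with weights $V^b$ on inputs $X^b$. Define*
$$m_b=\langle y,F^b\rangle/n+\varepsilon^D\lambda_b^{q^L/2}.$$
*There is $e_0>0$ such that every trajectory from (3) first reaches $\|F\|=e_0$ at a finite time $T$, and almost everywhere on $[0,T]$*
$$\dot m_b\asymp\lambda_b^{\,q^L/D}\,m_b^{\,2-2/D},\qquad \|F^b\|\le Cm_b. \tag{4}$$
*The number $e_0$ and the constants depend only on $p,\delta,y$, the $X^b$, the $V^b$ and the architecture.*

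*In particular, fix the variances with $\lambda_1=1$. For all small enough $\varepsilon$ the following hold.*

1. *If $D<2$, then $T\asymp1$ and $m_b(T)\asymp\lambda_b^{\,q^L/(2-D)}$ for every $b$.*
2. *If $D=2$, then $T\asymp\log(1/\varepsilon)$. If $D>2$, then $T\asymp\varepsilon^{2-D}$. In both cases there is $c>0$ such that $F^b(T)\to0$ as $\varepsilon\to0$ whenever $\lambda_b\le c$.*

The proof is in Appendix B. It also shows that the lower bounds on $T$ in part 2 hold without damping.

**Implication 1.** There is a sharp transition at the root $p_c(L)$ of $D=2$. Below it, the time to leave the initialization stays bounded as $\varepsilon\to0$, and all branches take part. At and above it, there is a plateau and strong features exclude weak ones. The first values are $p_c(2)=0$ and $p_c(3)=(\sqrt5-3)/2\approx-0.38$, and $p_c(L)$ decreases to $-1/2$. For $-1<p\le-1/2$, no depth brings the plateau back.

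### 2.2 Growth after the Data Are Separated

The same exponent governs the end of training. Here we take one network and make no assumption on its initialization.

**Theorem 2.2.** *Let $p>-1$, $\delta>0$, $y\in\{\pm1\}^n$ and $\mathcal L=\sum_ie^{-y_iF_i}$. Suppose that a trajectory has $\mathcal L<1$ at some time $t_0$. Then it exists for all later times, and*
$$\inf_{t\ge t_0}\frac{\min_iy_iF_i}{\|W_1\|\cdots\|W_L\|}>0.$$
*As $t\to\infty$,*
$$\mathcal L\asymp\frac1{t\,(\log t)^{2-2/D}},\qquad\|W_\ell\|\asymp(\log t)^{\,q^{\ell-1}/D}. \tag{5}$$

The proof is in Appendix B. At $p=0$, these are the rates of Lyu and Li (2020).

**Implication 2.** Gradient descent divides the growth of the output equally among the layers. Preconditioning gives layer $\ell$ the share $q^{\ell-1}/D$ on a logarithmic scale. For $p<0$, the first $k$ layers account for a share of at least $1-q^k$, however deep the network is.

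### 2.3 Which Interpolant Is Selected

A *diagonal linear network* has $d$ branches of width one with the identity activation, and branch $j$ reads the coordinate $x_j$. We take $\delta=0$ and $V_\ell^j=1$ for $\ell<L$. The weight $w_{\ell,j}$ is preconditioned by $(\lambda_jw_{1,j}^2\cdots w_{\ell-1,j}^2)^p$, where $\lambda_j>0$ is the empirical or the population second moment of $x_j$. Write the predictor as $\sum_j\beta_jx_j/\sqrt{\lambda_j}$, and set
$$r=\max\{1,2/D\}.$$

**Theorem 2.3.** *Let $p\ge-1$, use the squared loss, and suppose that some linear function interpolates the sample. The flow from (3) converges to an interpolant $\beta^\varepsilon$. As $\varepsilon\to0$, the vectors $\beta^\varepsilon$ stay bounded, and each of their limit points minimizes*
$$\sum_{j=1}^d\big|\lambda_j^{-q^L/2}\beta_j\big|^{\,r} \tag{6}$$
*among all interpolants.*

The proof is in Appendix C.

**Implication 3.** The power now sets two biases. The spectral weight $\lambda^{1+p}$ of a single layer compounds to $\lambda^{(1+p)^L}$, so any $p\in(-1,0)$ approaches full whitening exponentially fast in the depth. The exponent $r$ sets the preference for sparsity. As $L\to\infty$, it tends to $1$ exactly when $p\ge-1/2$.

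## 3 Consequences for Generalization

### 3.1 On Alignment with the Teacher

Let the $n$ inputs be independent draws from $\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$, with $d\ge2$ and $\lambda_1\ge\dots\ge\lambda_d>0$. The label is one standardized feature, $y=x_j/\sqrt{\lambda_j}$. We train the diagonal network using the population variances. Let $\hat\beta$ be any minimizer in (6), so that its test error is $\|\hat\beta-e_j\|^2$.

Let $r'$ be the exponent conjugate to $r$. It equals $2/(2-D)$ if $D<2$ and $\infty$ otherwise. Define
$$\gamma_i=(\lambda_i/\lambda_j)^{q^L/2},\qquad n_j=\min_{0\le k\le d}\Big\{k+\big\|(\gamma_i)_{i>k}\big\|_{r'}^2\Big\}. \tag{7}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for all $p\ge-1$, $L\ge2$, all spectra and all $j$.*

1. *If $0<\eta\le1$ and $n\ge C\min\{r',\log 2d\}\,n_j/\eta$, the test error is at most $\eta$ with probability at least $1-e^{-n/32}$.*
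2. *If $n\le n_j/800$, the test error is at least $1/4$ with probability at least $1-2e^{-2n}$.*

The two bounds match up to a constant for fixed $D<2$, and up to a factor of order $\log d$ in general.

**Corollary 3.2.** *The maximum of $n_j$ over all $j$ and all spectra with $\lambda_1/\lambda_d\le K$ is within a factor $4$ of*
$$\min\big\{d,\ d^{\,(2-D)_+}K^{\,q^L}\big\}.$$
*The worst-case sample complexity at constant accuracy is therefore as follows.*

| Power | Number of samples |
|---|---|
| $-1\le p<-1/2$ | $\Omega(d^{\,2+1/p})$ at every depth |
| $-1/2\le p<0$ | $O(\log d)$ once $L\ge\log\log(d^2K)/\log(1/q)$ |
| $p\ge0$ | $\Omega(\min\{d,K\})$ at every depth |

The proofs are in Appendix D.

**Relation to prior work.** Yoshida and Nitanda recommend $p=-1$ when the relevant part of the spectrum is unknown, since this power treats all directions alike. In the present model, using $p=-1$ in every layer is the worst choice, because $n_j=d$ for every feature. Partial whitening repeated over many layers removes the spectral bias and keeps the preference for sparsity.

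### 3.2 On Label Noise

Now take a fully connected linear network with $d\times d$ layers, $d$ outputs, and the undamped matrix preconditioners $P_\ell=\Sigma_{\ell-1}^p$. The inputs are whitened, so $XX^\top=nI$ and $n\ge d$. The labels are
$$Y=W^*X+\Xi,$$
where $W^*$ has rank one and norm one, and $\Xi$ has independent standard Gaussian entries.

Write $W=W_L\cdots W_1$ and use the loss $\|WX-Y\|^2/(2n)$. Initialize by (3), with $\lambda=1$ and arbitrary orthogonal $V_1,\dots,V_{L-1}$. The error under the best stopping time is
$$E_\varepsilon=\inf_{t\ge0}\|W(t)-W^*\|^2.$$

**Theorem 3.3.** *Let $p\ge-1$ and $d\ge10$. With probability at least $1-2e^{-d/60}$, the following hold.*

1. *If $n\ge256\,d^{\,r}$, then $\limsup_{\varepsilon\to0}E_\varepsilon\le49\sqrt{d^{\,r}/n}$.*
2. *If $n\le d^{\,r}/6400$, then $\liminf_{\varepsilon\to0}E_\varepsilon\ge1/16$.*

The proof is in Appendix E. The sample complexity moves continuously from $d^2$ at $p=-1$ to $d$ at $p=p_c(L)$, and stays there for larger $p$. Since the inputs are isotropic, first-layer preconditioning does nothing here. The whole effect comes from the hidden layers.

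## 4 Limitation and Future Work

The nonlinear theorems have non-explicit constants, and they describe the beginning and the end of training. They use the damping in (1). We have not proved fast escape for ReLU networks without damping, or with damping proportional to $\operatorname{tr}\Sigma_\ell$. In Theorem 2.1, the exponent $q^L$ compares features carried by separate branches. It does not describe features that share hidden units.

The generalization results are for linear networks. All results concern continuous time, one power shared by all layers, and preconditioners built from activations alone. Generalization bounds for nonlinear networks, and the effect of the output-side factor of K-FAC, remain open.

## 5 Conclusion

Applied at every layer, the power $p$ replaces the depth $L$ by $1+(1+p)+\dots+(1+p)^{L-1}$ and compounds the spectral exponent to $(1+p)^L$. In the settings above, the threshold $D=2$ decides both whether training starts with a plateau and whether sparse or low-rank structure is fully exploited. The power $p=-1/2$ is the limit of this threshold at large depth.

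## Appendix A. Related Work

**Preconditioning and depth.** The closest earlier work is Huh (2020), which solves the decoupled mode dynamics of deep linear networks under fractional natural gradient. We owe to it the view of a preconditioner as changing the effective depth, and the special role of the square root. Its preconditioners are powers of the curvature. Activation covariances treat the layers asymmetrically, which produces the geometric sum $D$ and the exponent $q^L$.

Kerekes et al. (2021) study the implicit bias of natural gradient in linear networks, and Arbel et al. (2023) study Gauss–Newton with one hidden layer. Zhang et al. (2025) prove benefits of layerwise preconditioning in two-layer models. Ishikawa and Karakida (2024) study width scaling and rescaled damping.

The exponent $2-2/L$ for plain gradient flow appears in Saxe et al. (2014) and Arora et al. (2018). Watanabe et al. (2026) study how depth changes training time in that setting.

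**Homogeneous networks.** Kumar and Haupt (2025) analyze gradient flow near a small initialization. The margin analysis of Lyu and Li (2020) has been extended to adaptive methods with convergent conditioners (Wang et al., 2021) and to mirror flows (Jacobs and Montúfar, 2026). We use the smoothed margin of Lyu and Li, but our preconditioner need not converge or be the inverse Hessian of a potential. Lemma B.1 is a variant of the nonsmooth Łojasiewicz inequality (Bolte et al., 2007), proved by the classical curve selection argument.

**Linear networks.** The reduction to a mirror flow in Appendix C follows Woodworth et al. (2020), and the decoupling in Appendix E follows Saxe et al. (2014). Donhauser et al. (2022) analyze minimum-$\ell_r$-norm interpolation with isotropic inputs. Appendix D uses standard Gaussian width arguments.

## Appendix B. Proofs of Theorems 2.1 and 2.2

### B.1 Preliminaries

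Each output $F_i$ is locally Lipschitz, semialgebraic, and positively homogeneous of degree one in each $W_\ell$. We use three standard facts.

- The graph of $\partial F_i$ is semialgebraic. Along any absolutely continuous curve, for almost every $t$, we have $\frac d{dt}F_i=\langle g,\dot W\rangle$ for all $g\in\partial F_i(W)$ (Davis et al., 2020, Theorem 5.8).
- Euler's identity $\langle g_\ell,W_\ell\rangle=F_i$ holds for every block $g_\ell$ of every $g\in\partial F_i(W)$. It holds at points of differentiability and passes to limits and convex hulls.
- On the open set where $W_1,\dots,W_{L-1}\ne0$, the inclusion (1) is upper semicontinuous with compact convex values. Trajectories therefore exist, and can be continued while they stay in a compact subset (Aubin and Cellina, 1984).

Since $\delta>0$ and $0\preceq\Sigma_\ell\preceq\pi_\ell I$,
$$\text{every eigenvalue of }P_\ell\ \asymp\ (\|W_1\|\cdots\|W_{\ell-1}\|)^{2p}. \tag{8}$$

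Suppose the input is multiplied by $\sqrt\lambda$ and $W_\ell=a^{q^{\ell-1}}\bar W_\ell$. Let bars denote quantities computed from $\bar W$ and the original input. Homogeneity and (2) give
$$F=\sqrt\lambda\,a^D\bar F,\qquad g_\ell=\sqrt\lambda\,a^{D-q^{\ell-1}}\bar g_\ell,\qquad P_\ell=\lambda^pa^{2q^{\ell-1}-2}\bar P_\ell. \tag{9}$$

We measure size by $R(W)=\max_\ell\|W_\ell\|^{1/q^{\ell-1}}$. Then $\|F\|\le C\prod_\ell\|W_\ell\|\le CR^D$. Put $\Lambda=\max_\ell q^{1-\ell}$. Differentiating at a maximizing index gives, almost everywhere,
$$\frac d{dt}\log R\le\Lambda\max_\ell\frac{\|\dot W_\ell\|}{R^{q^{\ell-1}}}. \tag{10}$$

### B.2 The barrier

Let $\phi_i$ be finitely many fixed linear combinations of the outputs. Let $\mathcal G_i(W)$ be the same combinations of their subdifferentials. Fix $M\ge1$. We say that $(W,g)$ *has level* $s>0$ if there are a probability vector $\alpha$ and elements $g^i\in\mathcal G_i(W)$ with
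$$R(W)=1,\qquad s=\min_i\phi_i(W),\qquad\sum_i\alpha_i\phi_i(W)\le Ms,\qquad g=\sum_i\alpha_ig^i.$$

**Lemma B.1.** *For every $A>0$, all pairs of small enough level $s$ satisfy $\|g\|>As$.*

*Proof.* Suppose not. The condition $R(W)=1$ says that $\max_\ell\|W_\ell\|=1$, so the offending tuples $(s,W,\alpha,(g^i))$ form a semialgebraic set. It contains points with arbitrarily small $s$.

By semialgebraic choice and the monotonicity theorem (Bochnak et al., 1998), the set contains a semialgebraic $C^1$ curve, parametrized by $s\in(0,s_1)$, with monotone coordinates. Since $W(s)$ is bounded, $\int_0^{s_1}\|W'(s)\|\,ds<\infty$.

Each $\phi_i(W(s))$ is bounded and at least $s$. Its Puiseux expansion therefore begins with $c_is^{a_i}$, where $c_i>0$ and $0\le a_i\le1$, and $s\phi_i'/\phi_i\to a_i$ as $s\to0$. There are two cases.

- If $a_i=1$, then $\phi_i'\to c_i\ge1$.
- If $a_i<1$, then $\alpha_i\le Ms/\phi_i\to0$, and $\alpha_i\phi_i'=(\alpha_i\phi_i/s)(a_i+o(1))\ge-o(1)$.

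Hence $\sum_i\alpha_i\phi_i'\ge1-o(1)$. By the chain rule, this sum equals $\langle g,W'\rangle\le As\|W'\|$ for almost every $s$. So $\|W'\|\ge1/(2As)$ near zero, which contradicts integrability. ∎

For a pair $(W,g)$, put $\mathcal E=\sum_\ell\langle g_\ell,g_\ell P_\ell\rangle$.

**Lemma B.2.** *(a) For every $\vartheta>0$ there is $s_*>0$ such that all pairs of level $s\le s_*$ satisfy $\max_\ell\|g_\ell P_\ell\|\le\vartheta\,\mathcal E/s$.*

*(b) Fix $s_0>0$. On pairs of level at least $s_0$, the norms $\|W_\ell\|$, the eigenvalues of the $P_\ell$, and $\mathcal E$ are all $\asymp1$.*

*Proof.* Put $u_\ell=\|W_1\|\cdots\|W_\ell\|$ and $u_0=1$, so that $0<u_L\le u_\ell\le1$. Euler's identity gives $\langle g_\ell,W_\ell\rangle\ge s$. By (8),
$$\langle g_\ell,g_\ell P_\ell\rangle\ge c\,s^2\,(u_{\ell-1}^q/u_\ell)^2.$$
These ratios telescope:
$$\prod_{\ell=1}^L(u_{\ell-1}^q/u_\ell)^{q^{L-\ell}}=1/u_L.$$
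The exponents sum to $D$, so one of the ratios is at least $u_L^{-1/D}$. Therefore
$$\mathcal E\ge c\,s^2u_L^{-2/D}. \tag{11}$$

We also have $\|g_\ell P_\ell\|^2\le\|P_\ell\|_{\rm op}\,\mathcal E$ and $\|P_\ell\|_{\rm op}\le Cu_L^{2\min(p,0)}$. Using $1+pD=q^L$,
$$\frac{s\|g_\ell P_\ell\|}{\mathcal E}\le s\sqrt{\frac{\|P_\ell\|_{\rm op}}{\mathcal E}}\le Cu_L^{\min(1,q^L)/D}.$$

The last exponent is positive, so there is $\zeta>0$ such that the right side is at most $\vartheta$ whenever $u_L\le\zeta$. If $u_L\ge\zeta$, the eigenvalues of all $P_\ell$ lie in a compact subset of $(0,\infty)$ determined by $\zeta$. The middle expression is then at most $C_\zeta\,s/\|g\|$, which is at most $\vartheta$ for small $s$ by Lemma B.1. This proves (a).

For (b), note that $s_0\le s\le Cu_L\le C\|W_\ell\|$. Now use (8), (11) and the boundedness of $g$. ∎

### B.3 Proof of Theorem 2.1

**Removing the scales.** Fix a branch and put $\kappa_b=\lambda_b^{q^L/2}$. Apply (9) with $a=\varepsilon\lambda_b^{p/2}$. By (2),
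$$\sqrt{\lambda_b}\,a^D=\kappa_b\varepsilon^D,\qquad\lambda_b^{p+1/2}a^{D-2}=\kappa_b\varepsilon^{D-2}.$$
Call the rescaled weights $W$ again, and let a prime denote differentiation in the time $\tilde t=\kappa_b\varepsilon^{D-2}t$. Then $W(0)=V^b$ and
$$W_\ell'=(g_\ell+e_\ell)P_\ell,\qquad g=\frac1n\sum_iy_ig_i,\qquad e=-\frac1n\sum_iF_ig_i.$$
Here the $g_i$ and $P_\ell$ belong to the rescaled branch, which has input $X^b$. The vector $F$ is the total output in the original units, and we use only that $\|F\|\le e_0$.

Let $f(W)$ be the inner product of $y/n$ with the output of the rescaled branch. Then $m_b=\kappa_b\varepsilon^D(1+f)$. To obtain (4), it suffices to show
$$f'\asymp(1+f)^{2-2/D},\qquad R(W)^D\asymp1+f. \tag{12}$$

**Leaving the zero readout.** Choose a closed ball around $V^b$ on which $H_{L-1}y\ne0$. On this ball the hidden weight matrices are nonzero, and the last block of $g$ is $(H_{L-1}y)^\top/n$. Thus $\|g\|\asymp1$, the eigenvalues of the $P_\ell$ are $\asymp1$, and $\|e\|\le Ce_0$.

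For all small $e_0$ it follows that $f'\asymp1$ and that the speed is bounded. The curve stays in the ball until a fixed time $\tilde t_1>0$, and (12) holds up to then. At time $\tilde t_1$ we have $\Psi:=f/R^D\ge s_1$, where $s_1>0$ does not depend on $e_0$.

**Keeping $\Psi$ away from zero.** Apply Lemma B.2 to the single function $\phi=f$, with $\vartheta=1/(4D\Lambda)$, and set $s_0=\min(s_1,s_*)$. Normalizing $(W,g)$ by (9) with $a=R(W)$ gives a pair of level $\Psi$. Let $\mathcal E$ refer to that pair.

While $\Psi\ge s_0/2$, part (b) gives $\mathcal E\asymp1$ and
$$f'=R^{2D-2}\big(\mathcal E+O(e_0)\big).$$
If also $\Psi\le s_0$, part (a) and (10) give
$$(\log R)'\le\Lambda R^{D-2}\big(\vartheta\mathcal E/\Psi+O(e_0)\big).$$
The implied constants depend on $s_0$ and not on $e_0$. For small enough $e_0$ we conclude that, whenever $s_0/2\le\Psi\le s_0$,
$$(\log\Psi)'\ge R^{D-2}\frac{\mathcal E}{\Psi}\Big(\frac12-2D\Lambda\vartheta\Big)=0.$$
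Hence $\Psi\ge s_0$ after time $\tilde t_1$. So $f\asymp R^D$ and $f'\asymp R^{2D-2}$. Since $f$ is now bounded below by a positive constant, (12) follows.

**The exit time.** All correlations $\langle y,F^b\rangle$ are nonnegative, and their sum is at most $e_0\|y\|$ before time $T$. By (12) and Lemma B.2(b), the weights stay in a compact subset of the domain of (1). If $T$ were infinite, (12) would make the correlations unbounded. Thus $T<\infty$.

Now let $\lambda_1=1$ and let $\varepsilon$ be small. The bound on the correlations and $\|F^b\|\le Cm_b$ give $\max_bm_b(T)\asymp1$.

If $D<2$, integrating (4) gives
$$m_b(T)^{2/D-1}-m_b(0)^{2/D-1}\asymp\kappa_b^{2/D}T.$$
Since $m_b(0)\to0$, part 1 follows.

If $D\ge2$, put $\Gamma(z)=\int_1^zu^{2/D-2}\,du$. Integrating (12) gives
$$\Gamma\big(m_b(T)/(\kappa_b\varepsilon^D)\big)\asymp\kappa_b\varepsilon^{D-2}T.$$
Taking $b=1$ bounds $T$ from above, and taking the branch with the largest $m_b(T)$ bounds it from below.

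- For $D>2$, the function $\Gamma$ is bounded,, so $T\asymp\varepsilon^{2-D}$. If $\kappa_b$ is small, the left side is at most $\Gamma(2)$, so $m_b(T)\le2\kappa_b\varepsilon^D$.
- For $D=2$, we have $\Gamma=\log$, so $T\asymp\log(1/\varepsilon)$. If $\kappa_b$ is small, the left side is at most $\log(1/\varepsilon)$, so $m_b(T)\le\kappa_b\varepsilon$.

This proves part 2. ∎

**The plateau without damping.** Let $\delta=0$, with powers taken on the range of $\Sigma_\ell$. Suppose $D\ge2$, which forces $p>-1/2$.

In the rescaled branch, the $\ell$-th block of the gradient has the form $\Delta_\ell H_{\ell-1}^\top$, with $\|\Delta_\ell\|\le CR^{D-D_\ell}$ while the output is bounded. Also $\|H_{\ell-1}^\top\Sigma_{\ell-1}^p\|_{\rm op}\le CR^{(1+2p)D_{\ell-1}}$. By (2) and (10), $R'\le CR^{D-1}$. An output of constant size requires $R\ge c/\varepsilon$ in some branch, so integration gives the same lower bounds on $T$.

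### B.4 Proof of Theorem 2.2

Put $\phi_i=y_iF_i$, $\alpha_i=e^{-\phi_i}/\mathcal L$ and $\Phi=\log(1/\mathcal L)$. The flow is $\dot W_\ell=\mathcal L\,g_\ell P_\ell$, with $g=\sum_i\alpha_ig^i$. By the chain rule, $\Phi\ge\Phi(t_0)>0$.

Since $\phi_i=\Phi-\log\alpha_i$,
$$\Phi\le\min_i\phi_i\le\sum_i\alpha_i\phi_i\le\Phi+\log n\le M\Phi,\qquad M=1+\frac{\log n}{\Phi(t_0)}.$$
Set $\Psi=\Phi/R^D$. The normalized pair has a level in $[\Psi,M\Psi]$, and $\dot\Phi=\mathcal L\,R^{2D-2}\mathcal E$.

Apply Lemma B.2(a) with $\vartheta=1/(D\Lambda)$. Whenever $\Psi\le s_*/M$, inequality (10) gives
$$\frac d{dt}\log\Psi\ge\mathcal L\,R^{D-2}\frac{\mathcal E}{\Psi}\,(1-D\Lambda\vartheta)=0.$$
Thus $\Psi\ge\min\{\Psi(t_0),s_*/M\}$. The normalized margin is at least $\Psi$, which proves the margin bound.

Lemma B.2(b) now yields
$$\|W_\ell\|\asymp\Phi^{q^{\ell-1}/D},\qquad\dot\Phi\asymp e^{-\Phi}\Phi^{2-2/D}.$$
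Consequently
$$\int_{\Phi(t_0)}^{\Phi(t)}e^uu^{2/D-2}\,du\asymp t-t_0.$$
So $\Phi$ is finite at finite times, and the trajectory is global. As $t\to\infty$ we get $e^\Phi\Phi^{2/D-2}\asymp t$ and $\Phi\sim\log t$, which give (5). ∎

## Appendix C. Proof of Theorem 2.3

Let $v_1(\xi),\dots,v_L(\xi)$ be the maximal solution of
$$v_\ell'=(v_1\cdots v_{\ell-1})^{2p}\prod_{k\ne\ell}v_k,\qquad v(0)=(1,\dots,1,0).$$
Put $\psi=v_1\cdots v_L$ and $h(\xi)=\varepsilon^D\psi(\varepsilon^{D-2}\xi)$.

**Lemma C.1.** *The function $h$ is an odd increasing bijection from an open interval onto $\mathbb R$, and $\int_0^\xi h\to\infty$ at both ends of that interval. For fixed $z,z'>0$,*
$$\lim_{\varepsilon\to0}\frac{h^{-1}(z')}{h^{-1}(z)}=\Big(\frac{z'}z\Big)^{r-1}. \tag{13}$$

*Proof.* The system is invariant under $(\xi,v_L)\mapsto(-\xi,-v_L)$, so $\psi$ is odd. For $\xi>0$, all the $v_\ell$ are positive and increasing. With $\tau=v_1^2$,
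$$\frac{d\tau}{d\xi}=2\psi,\qquad\frac{d(v_\ell^2)}{d\tau}=(v_1^2\cdots v_{\ell-1}^2)^p.$$
The second system is triangular and has a finite solution for every $\tau\ge1$. Hence $\tau\to\infty$ at the end of the maximal interval. So do $\psi$ and $\int_0^\xi\psi=(\tau-1)/2$.

A positive function $G$ is regularly varying of index $\rho$ if $G(c\tau)/G(\tau)\to c^\rho$ for all $c>0$. By Karamata's theorem, a positive primitive of a locally integrable such function is regularly varying of index $(\rho+1)_+$. For unbounded increasing functions of positive index, inversion inverts the index, and substitution into a regularly varying function multiplies the indices (Bingham et al., 1987, §1.5).

Induction and (2) show that $v_\ell^2$ has index $1+pD_{\ell-1}=q^{\ell-1}$ in $\tau$. So $\psi$ has index $D/2$, and $\xi=\int d\tau/(2\psi)$ has index $(1-D/2)_+$. It follows that $\psi^{-1}$ has index $(2/D-1)_+=r-1$, which is (13). ∎

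Put $\theta_j=\lambda_j^{-q^L/2}\beta_j$ and regard $\mathcal L$ as a quadratic function of $\theta$. Solve
$$\dot\xi=-\nabla_\theta\mathcal L,\qquad\theta_j=h(\xi_j),\qquad\xi(0)=0.$$
By (9), the weights
$$w_{\ell,j}=(\varepsilon\lambda_j^{p/2})^{q^{\ell-1}}v_\ell(\varepsilon^{D-2}\xi_j)$$
solve the network flow and represent this $\theta$. The solution is unique, because the vector field is smooth where the hidden weights are nonzero.

Let $\theta^\circ$ be an interpolant, and define
$$U(\xi)=\sum_j\int_0^{\xi_j}\big(h(z)-\theta^\circ_j\big)\,dz.$$
By Lemma C.1, $U$ has compact sublevel sets inside its domain. Along the flow, $\dot U=-2\mathcal L$. Thus the solution is global, stays in a compact set, and has $\int\mathcal L\,dt<\infty$. Since $\mathcal L$ is nonincreasing, it tends to zero.

The vector $\xi$ stays in the span of the normals to the interpolation constraints. Every limit point of $\theta(t)$ therefore satisfies the optimality conditions for minimizing
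$$Q_\varepsilon(\theta)=\sum_j\int_0^{\theta_j}\frac{h^{-1}(z)}{h^{-1}(1)}\,dz$$
among interpolants. This function is strictly convex, so $\theta(t)$ converges to its unique constrained minimizer.

By (13) and dominated convergence, $Q_\varepsilon(\theta)\to\|\theta\|_r^r/r$. The convergence is locally uniform by convexity. Moreover $Q_\varepsilon(\theta)\ge\|\theta\|_1-d$. The minimizers are therefore bounded, and their limit points minimize (6). ∎

## Appendix D. Proofs of Theorem 3.1 and Corollary 3.2

Let $Z\in\mathbb R^{n\times d}$ be the standard Gaussian matrix of standardized inputs, with columns $Z_i$. With division taken coordinatewise, $\hat\beta$ minimizes $\|\beta/\gamma\|_r$ subject to $Z\beta=Z_j$. The sequence $\gamma$ is nonincreasing, $\gamma_j=1$, and $1\le n_j\le d$.

**Upper bound.** The vector $e_j$ is feasible and has $\|e_j/\gamma\|_r=1$. Hence $\|(\hat\beta-e_j)/\gamma\|_r\le2$. If the error exceeds $\eta$, the kernel of $Z$ meets the set
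$$S=\{v:\ \|v\|=1,\ \|v/\gamma\|_r\le2/\sqrt\eta\}.$$

Let $g$ be a standard Gaussian vector, and put $w(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$. Split the coordinates at the minimizing $k$ in (7). Hölder's inequality gives
$$w(S)\le\sqrt k+\frac2{\sqrt\eta}\,\mathbb E\big\|(\gamma_ig_i)_{i>k}\big\|_{r'}\le C\sqrt{\min\{r',\log2d\}\,n_j/\eta}.$$
The last step uses $(\mathbb E|g_1|^{r'})^{1/r'}\le\sqrt{r'}$ and $\mathbb E\|g\|_\infty\le\sqrt{2\log2d}$.

The theorem of Gordon (1988) gives
$$\min_{v\in S}\|Zv\|\ge\sqrt{n-1}-w(S)-t$$
with probability at least $1-e^{-t^2/2}$. Under the hypothesis of part 1, $w(S)\le\sqrt n/4$. Taking $t=\sqrt n/4$ makes the right side positive, which proves part 1.

**Lower bound.** We construct an interpolant of small norm that does not use feature $j$. Let $k=400n$, so that $k\le n_j/2<d$. By (7),
$$\|(\gamma_i)_{i>k}\|_{r'}\ge20\sqrt n.$$
Put $\tilde\gamma_j=0$, and $\tilde\gamma_i=\min(\gamma_i,\gamma_{k+1})$ for $i\ne j$. Then $\|\tilde\gamma\|_{r'}\ge19\sqrt n$, and at least $k$ coordinates of $\tilde\gamma$ equal its maximum.

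If $r'<\infty$, set $v_i=\tilde\gamma_i^{\,r'}/\|\tilde\gamma\|_{r'}^{r'-1}$. If $r'=\infty$, set $v_i=\gamma_{k+1}/k$ on $k$ of the maximal coordinates and $v_i=0$ elsewhere. In both cases,
$$\|v/\gamma\|_r\le1,\qquad\|v\|_1=\|\tilde\gamma\|_{r'},\qquad\|v\|\le\|v\|_1/\sqrt k.$$

The image under $Z$ of the box $\prod_i[-v_i,v_i]$ is convex, with support function $z\mapsto\sum_iv_i|\langle Z_i,z\rangle|$. It therefore contains the centered ball of radius
$$\rho=\min_{\|z\|=1}\sum_iv_i|\langle Z_i,z\rangle|.$$
Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\rho\ge\sqrt{2/\pi}\,\|v\|_1-2\sqrt n\,\|v\|.$$
Also, $\rho$ is a $\|v\|$-Lipschitz function of $Z$. By Gaussian concentration, with probability at least $1-2e^{-2n}$,
$$\rho\ge\sqrt{2/\pi}\,\|v\|_1-4\sqrt n\,\|v\|\ge\|v\|_1/2\ge9\sqrt n\qquad\text{and}\qquad\|Z_j\|\le3\sqrt n.$$

On this event, the box scaled by $1/3$ contains an interpolant. Hence $|\hat\beta_j|\le\|\hat\beta/\gamma\|_r\le1/3$, and the error is at least $1/4$. ∎

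**Proof of Corollary 3.2.** Note that $2/r'=(2-D)_+\le1$. The choices $k=0$ and $k=d$ in (7) give the upper bound.

For the lower bound, take the spectrum $(K,\dots,K,1)$ and $j=d$. If $k\le d/2-1$, the expression in braces in (7) is at least $(d/2)^{2/r'}K^{q^L}$. Otherwise it is at least $\max(1,k)\ge d/4$.

The table now follows from Theorem 3.1.

- If $p<-1/2$, then $D\le-1/p$.
- If $p\ge0$, then $q^L\ge1$.
- If $-1/2\le p<0$, then $2-D\le2^{1-L}\le2q^L$. So $n_j\le(d^2K)^{q^L}\le e$ at the stated depth. ∎

## Appendix E. Proof of Theorem 3.3

**Decoupling.** Up to an additive constant, the loss is $\frac12\|W-\hat W\|^2$, where
$$\hat W=YX^\top/n=W^*+G/\sqrt n$$
and $G$ is a standard Gaussian $d\times d$ matrix.

Write a singular value decomposition as $\hat W=O_L\operatorname{diag}(s_1,\dots,s_d)O_0^\top$, with $s_1\ge\dots\ge s_d$. Put $O_\ell=V_\ell O_{\ell-1}$ for $\ell<L$. The initial weights have the form
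$$W_\ell=O_\ell\operatorname{diag}(w_{\ell,1},\dots,w_{\ell,d})\,O_{\ell-1}^\top.$$
For such weights, $\Sigma_\ell$ is diagonal in the basis $O_\ell$, so the flow preserves this form. The diagonal entries follow the flow of Appendix C with unit variances. In particular, all $\Sigma_\ell$ remain invertible and the solution is unique. Thus
$$W=O_L\operatorname{diag}(\beta_i)\,O_0^\top,\qquad\beta_i=h(\xi_i),\qquad\dot\xi_i=s_i-\beta_i,\qquad\xi_i(0)=0.$$
Each $\beta_i$ increases to $s_i$, and $\beta_1\ge\dots\ge\beta_d$ at all times.

By (13) and monotonicity, for fixed $z>0$ and $0<c<1$,
$$\lim_{\varepsilon\to0}h\big(c\,h^{-1}(z)\big)=z\,c^{1/(r-1)}, \tag{14}$$
where the right side is read as $0$ if $r=1$.

The extreme singular values of a standard Gaussian $d\times k$ matrix, $k\le d$, satisfy $s_{\max}\le\sqrt d+\sqrt k+t$ and $s_{\min}\ge\sqrt d-\sqrt k-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply the first to $G$ and the second to its first $\lfloor d/2\rfloor$ columns. With probability at least $1-2e^{-d/60}$,
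$$\|G\|_{\rm op}\le3\sqrt d,\qquad s_{\lfloor d/2\rfloor}(G)\ge\sqrt d/10.$$
We work on this event.

**Upper bound.** Put $\eta=(d^r/n)^{1/4}\le1/4$ and $\rho=3\sqrt{d/n}\le3\eta/4$. Weyl's inequality gives $|s_1-1|\le\rho$ and $s_i\le\rho$ for $i\ge2$.

Stop at the time $t$ when $\beta_1=s_1-\eta$, a number in $(0,1)$. Then $\xi_1\ge\eta t$, and so $\xi_i\le\rho t\le(\rho/\eta)\xi_1$ for $i\ge2$. By (14),
$$\limsup_{\varepsilon\to0}\sum_{i\ge2}\beta_i^2\le d\,(\rho/\eta)^{2/(r-1)}=(9\eta^2)^{1/(r-1)}\le9\eta^2.$$

The leading singular component of $\hat W$ differs from $W^*$ by a matrix of rank at most two and operator norm at most $2\rho$. Therefore
$$\limsup_{\varepsilon\to0}\|W(t)-W^*\|\le\eta+2\sqrt2\,\rho+3\eta\le7\eta,$$
which proves part 1.

**Lower bound.** Since $n\ge d$, the hypothesis of part 2 forces $1<r\le2$. At any time with $\beta_1<1/2$, the error is at least $1/4$.

Consider a time $t$ with $\beta_1\ge1/2$. Since $s_1\le4$, we have $t\ge h^{-1}(1/2)/4$. Put $a=\sqrt{d/n}/10$. A rank-one perturbation shifts singular values by at most one index, so $s_i\ge a$ for $2\le i\le\lfloor d/2\rfloor-1$. There are at least $d/4$ such indices.

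For each of them, either $\beta_i(t)\ge a/2$, or $\dot\xi_i\ge a/2$ throughout $[0,t]$. Hence
$$\beta_i(t)\ge\min\Big\{\frac a2,\ h\Big(\frac a8\,h^{-1}\big(\tfrac12\big)\Big)\Big\}.$$
This bound does not depend on $t$, and by (14) it tends to $\frac12(a/8)^{1/(r-1)}$.

Because $W^*$ has rank one, the Eckart–Young theorem gives $\|W-W^*\|^2\ge\sum_{i\ge2}\beta_i^2$. Uniformly over these times, the lower limit of this sum is at least
$$\frac d{16}\Big(\frac{d}{6400\,n}\Big)^{1/(r-1)}=\frac1{16}\Big(\frac{d^{\,r}}{6400\,n}\Big)^{1/(r-1)}\ge\frac1{16}.$$
This proves part 2. ∎
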